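# A Short Proof That Dynamic Lot Sizing Models Can Be Solved Forward in O(n log n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the main results of Federgruen and Tzur (1991) for the uncapacitated dynamic lot size model with $n$ periods, nonnegative demands and nonnegative setup costs. Their characterization of the Minimal Optimal Predecessors lists, with a tie-breaking rule amended as it must be, follows from a single inclusion of sets. Their theorem that a forward algorithm solves the model in $O(n\log n)$ operations and $O(n)$ space is proved without constructing these lists, by a knockout tournament on a fixed array. The $O(n)$ bounds for (a) nondecreasing setup costs and (b) models without speculative inventory motives follow as corollaries.

(DYNAMIC LOT SIZING; FORWARD ALGORITHMS; TOURNAMENTS)

---

In the dynamic lot size model of Wagner and Whitin (1958), known demands for one item must be met in each of $n$ periods, without backlogging. An order of any size incurs a setup cost and a linear cost, and stock incurs a linear holding cost. All parameters may vary over time. We call an algorithm *forward* if it solves the problem for the first $j$ periods before it uses any data of period $j+1$.

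Federgruen and Tzur (1991) gave a forward algorithm which takes $O(n\log n)$ time in general, and $O(n)$ time when

(a) the setup costs are nondecreasing, or

(b) there is no speculative motive, i.e., ordering a unit early and carrying it never has a lower variable cost than ordering it when needed.

Their main theorem characterizes the periods that can still become an optimal last order period. Their algorithm maintains exactly this set. Geometrically, each period is a line and the set is a lower envelope; see van Hoesel et al. (1994). Maintaining it requires a list sorted by slope, an elimination test on three neighboring lines, and a balanced search tree. The backward algorithm of Wagelmans et al. (1992) and the Li–Chao tree (Li 2026) avoid rebalancing, but their $O(n\log n)$ bounds use demands that are known in advance.

Our proof of the forward $O(n\log n)$ bound needs no sorted list, no three-line test and no search tree. It uses one rule: *once a line has been overtaken by a line of smaller slope, it may be dropped.* We enter the periods in a knockout tournament in which the larger slope advances. If an advancing line has been overtaken by its opponent, we drop it. If none has been, the champion is the cheapest line. Each period is entered once and dropped at most once, and each such change affects one path of the tree.

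We also prove the characterization itself, in a few lines, and obtain (a) and (b) from it. Under the original tie-breaking rule it fails in some degenerate instances. We amend the rule so that it holds in all instances. The complexity bounds are those of Federgruen and Tzur; our contribution is the proofs.

In §1 we reduce the model to a minimum over lines. §2 contains the characterization and the general algorithm. §3 and §4 treat the two linear cases. §5 deduces monotonicity and compares our argument with earlier ones. The Appendix explains the amendment.

## 1. Notation and Preliminaries

Period $i$ has demand $d_i\ge0$, setup cost $K_i\ge0$, unit order cost $c_i$ and unit holding cost $h_i$. The last two may have any sign. Arithmetic operations and comparisons take unit time. Let

$$D(t)=\sum_{i\le t}d_i,\qquad H(t)=\sum_{i\le t}h_i,\qquad C(i)=c_i-H(i-1).$$

A *policy for horizon $t$* consists of order quantities $q_1,\dots,q_t\ge0$ with $q_1+\dots+q_s\ge D(s)$ for all $s\le t$, and equality for $s=t$. Its holding cost is $\sum_{s\le t}h_s[q_1+\dots+q_s-D(s)]$, in which $q_i$ has coefficient $H(t)-H(i-1)$. Its total cost is therefore

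$$\sum_{i:\,q_i>0}[K_i+C(i)q_i]+R(t),\qquad R(t)=H(t)D(t)-\sum_{s\le t}h_sD(s).$$

Call the first sum the *net cost*, and let $V(t)$ be its minimum, with $V(0)=0$. The minimum exists because the net cost is lower semicontinuous on a compact set. The optimal total cost is $F(t)=V(t)+R(t)$. The quantities $D,H,C,R$ can be updated in constant time per period.

To period $i$ we attach the line

$$f_i(x)=V(i-1)+K_i+C(i)[x-D(i-1)].$$

Part (a) of the first lemma is the Wagner–Whitin recursion. Part (b) is needed only in §3.

**LEMMA 1.** (a) *If $D(t)=0$ then $V(t)=0$. Otherwise $V(t)=\min_{i\le t}f_i(D(t))$.*

(b) *If $i$ minimizes $C(\cdot)$ over $1,\dots,t$, then $f_i(D(t))\le V(t)+K_i$.*

**PROOF.** Take an optimal policy for horizon $t$, and any $i\le t$ such that the policy orders only in periods $k$ with $C(k)\ge C(i)$. The first $D(i-1)$ units are ordered before period $i$, and they form a policy for horizon $i-1$. Every remaining unit costs at least $C(i)$. Hence

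$$V(t)\ge V(i-1)+C(i)[D(t)-D(i-1)],\tag{1}$$

which proves (b).

If $D(t)=0$, nothing is ordered. Otherwise choose $i$ to be an order period with the smallest $C$-value. The policy then also pays $K_i$, which was not counted in (1), so $V(t)\ge f_i(D(t))$. Conversely, for any $i\le t$, an optimal policy for horizon $i-1$ followed by an order of $D(t)-D(i-1)$ units in period $i$ has net cost at most $f_i(D(t))$. ∎

We use two strict total orders on the periods.

- Period $i$ *ranks before* $k$ if $C(i)>C(k)$, or if $C(i)=C(k)$ and $i<k$.
- Period $i$ is *better than $k$ at $x$* if $(f_i(x),C(i),i)$ is lexicographically smaller than $(f_k(x),C(k),k)$.

If $i$ ranks before $k$, define as in Federgruen and Tzur

$$G(i,k)=\begin{cases}\dfrac{f_k(0)-f_i(0)}{C(i)-C(k)}&\text{if }C(i)>C(k),\\[2mm]+\infty&\text{if }C(i)=C(k)\text{ and }f_i(0)\le f_k(0),\\-\infty&\text{if }C(i)=C(k)\text{ and }f_i(0)>f_k(0).\end{cases}$$

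**LEMMA 2.** *If $i$ ranks before $k$, then $k$ is better than $i$ at $x$ if and only if $x\ge G(i,k)$.*

**PROOF.** If $C(i)>C(k)$, both statements say that $f_k(x)\le f_i(x)$. Otherwise the slopes are equal and $i<k$, and both say that $f_k(0)<f_i(0)$. ∎

## 2. The General Case

Let $B_j(x)$ be the best of the periods $1,\dots,j$ at $x$, and put

$$l(j)=B_j(D(j)),\qquad \Omega(j)=\{B_j(x):x\ge D(j)\}.$$

By Lemma 1 and its proof, it suffices to compute $l(1),\dots,l(n)$. Each $l(j)$ gives $V(j)$ in constant time. An optimal policy is recovered by ordering $D(t)-D(l(t)-1)$ units in period $l(t)$ and replacing $t$ by $l(t)-1$, starting from $t=n$ and stopping when $D(t)=0$.

The set $\Omega(j)$ is the $j$th *Minimal Optimal Predecessors list*. Since $D(j)\ge D(j-1)$, and $B_j(x)$ is either $j$ or $B_{j-1}(x)$, we have

$$l(j)\in\Omega(j)\subseteq\Omega(j-1)\cup\{j\},\qquad\text{where }\Omega(0)=\emptyset.\tag{2}$$

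**THEOREM 1 (Characterization of the lists).** *Let $\Omega(j)\subseteq S\subseteq\{1,\dots,j\}$, and let $i_1,\dots,i_r$ be the elements of $S$ in order of rank. Put $g(1)=D(j)$, $g(k)=G(i_{k-1},i_k)$ for $2\le k\le r$, and $g(r+1)=\infty$.*

(a) *$S=\Omega(j)$ if and only if*

$$g(1)<g(2)<\dots<g(r)<\infty.\tag{3}$$

(b) *If (3) holds, then $i_1=l(j)$.*

(c) *If $1\le k\le r$ and $g(k+1)\le g(k)$, then $\Omega(j)\subseteq S\setminus\{i_k\}$.*

The cases $k=1$, $1<k<r$ and $k=r$ of (c) are the three elimination rules of Federgruen and Tzur.

**PROOF.** Let $I_k=\{x\ge D(j):B_j(x)=i_k\}$. These sets cover $[D(j),\infty)$, and $i_k\in\Omega(j)$ exactly when $I_k\ne\emptyset$. The best period is better than its neighbors in the list, so Lemma 2 gives

$$I_k\subseteq\{x:g(k)\le x<g(k+1)\}.\tag{4}$$

If $g(k+1)\le g(k)$, then $I_k$ is empty. This proves (c) and the necessity of (3). If (3) holds, the intervals on the right of (4) are nonempty and partition $[D(j),\infty)$. As the $I_k$ cover this half-line, every inclusion (4) is an equality. Thus $S=\Omega(j)$ and $D(j)\in I_1$. ∎

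The general algorithm does not use Theorem 1. It keeps a set of *live* periods at the leaves of a fixed binary tree. The nodes are $1,\dots,2n-1$, node $v<n$ has children $2v$ and $2v+1$, and leaf $n-1+i$ is reserved for period $i$.

The live periods play a knockout tournament up the tree. A period with no opponent advances freely. When two periods meet in a *match*, the one that ranks first advances, regardless of cost. If $i$ advances against $k$, the match has *deadline* $G(i,k)$. The period that emerges at the root is the *champion*.

Each node stores the period that emerges there, if any, and a match with the smallest deadline in its subtree, if any. A match is stored as a triple $(G(i,k),i,k)$. The record of a node is computed from those of its two children in constant time. To *enter* or *drop* a period, we fill or empty its leaf and recompute the records on the path to the root.

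### Algorithm

```
Step 0: (Initialization)  Make all nodes empty; V(0) := 0.

Step 1: (Iterative Step)  For j := 1, ..., n do
   read the data of period j; compute D(j) and the line f_j;
   enter period j;
   while the root stores a match with deadline ≤ D(j) do
      drop the period that advanced from that match;
   l(j) := the champion;
   obtain V(j) from Lemma 1(a); F(j) := V(j) + R(j).
```

### Correctness and Complexity

**THEOREM 2.** *The Algorithm is a forward algorithm, and it computes $l(j)$ and $F(j)$ for all $j\le n$ in $O(n\log n)$ operations and $O(n)$ space.*

**PROOF.** Iteration $j$ uses only the data of periods $1,\dots,j$. If it drops $i$, then $G(i,k)\le D(j)$ for an opponent $k\le j$. By Lemma 2, $k$ is better than $i$ at every $x\ge D(j)$, so $i\notin\Omega(j)$. By (2) and induction, all of $\Omega(j)$ is live when the while loop ends. In particular $l(j)$ is live.

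At that moment every deadline exceeds $D(j)$. By Lemma 2, the period advancing from each match is the better of the two at $D(j)$. The champion is therefore the best live period at $D(j)$, which is $l(j)$.

Each period is entered once and dropped at most once. Each of these changes recomputes at most $\lceil\log_2n\rceil$ records above the leaf. The tree and the lines occupy $O(n)$ space. ∎

If $n$ is not known in advance, rebuild the tree with twice as many leaves whenever the leaves run out. This adds $O(n)$ operations in total.

For the linear cases we maintain the lists themselves, as Federgruen and Tzur do.

**COROLLARY 1.** *The ranked lists $\Omega(j)$ can be maintained, and $l(j)$ and $F(j)$ computed, by a forward algorithm using $O(n)$ operations and space, apart from the work of locating each new period's place in the list.*

**PROOF.** Use a doubly linked list. In iteration $j$, insert $j$ into $\Omega(j-1)$ and set $g(1)=D(j)$. Then delete, one at a time, elements $i_k$ with $g(k+1)\le g(k)$ in the current list. By (2) and Theorem 1, this ends with the list $\Omega(j)$, headed by $l(j)$.

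The test for an element takes constant time. It involves only that element, its neighbors and, for the first element, $D(j)$. No element could be deleted at the end of the previous iteration. So we need only test the first element, the inserted element, and any element whose neighbor has changed. There are at most $n$ insertions and $n$ deletions, hence $O(n)$ tests. ∎

Locating the places with a balanced search tree gives the original $O(n\log n)$ method, up to the details of its tests. In the next two sections no search is needed.

## 3. Nondecreasing Setup Costs

**COROLLARY 2.** *If $K_1\le\dots\le K_n$, a forward algorithm solves the model in $O(n)$ operations and space.*

**PROOF.** For $j\ge2$, let $i$ minimize $C(\cdot)$ over $1,\dots,j-1$. This running minimum takes constant time per period. If $C(j)\ge C(i)$, Lemma 1(b) gives, for all $x\ge D(j-1)$,

$$f_i(x)\le V(j-1)+K_i+C(i)[x-D(j-1)]\le f_j(x).$$

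Then $i$ is better than $j$ at all such $x$, so $j\notin\Omega(j)$ and its insertion can be skipped. If $C(j)<C(i)$, then $j$ belongs at the end of the list. Apply Corollary 1. ∎

## 4. Models without Speculative Motives

The absence of speculative motives means that $c_i+h_i+\dots+h_{j-1}\ge c_j$ whenever $i<j$. Equivalently, $C(1)\ge\dots\ge C(n)$.

**COROLLARY 3.** *If $C(1)\ge\dots\ge C(n)$, a forward algorithm solves the model in $O(n)$ operations and space.*

**PROOF.** Every new period belongs at the end of the list. Apply Corollary 1. ∎

## 5. Monotone Policies and Related Work

The known monotonicity of the last order period also follows.

**COROLLARY 4.** *Under the hypothesis of Corollary 2 or Corollary 3, $l(1)\le\dots\le l(n)$.*

**PROOF.** Periods join the list only at its end, so its head is $l(j)=\min\Omega(j)$. By (2), this minimum cannot decrease. ∎

Several ingredients above are established ones. The absorption of holding costs into unit costs and the geometric view of the recursion appear in Wagelmans et al. (1992) and van Hoesel et al. (1994). Lemma 2, the list procedure of Corollary 1 and the dominance used in §3 are versions of results of Federgruen and Tzur. Here inequality (1) replaces their two exchange arguments, and inclusion (4) replaces their chains of pairwise comparisons and three separate elimination cases.

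The following table lists what each route to $O(n\log n)$ needs beyond the recursion.

| Source | Machinery | Forward |
|---|---|---|
| Federgruen and Tzur (1991); forward method of van Hoesel et al. (1994) | sorted envelope, three-line test, balanced search tree | yes |
| Wagelmans et al. (1992) | convex envelope, three-point test, binary search | no |
| Aggarwal and Park (1993) | divide and conquer, Monge matrix searching | no |
| Li–Chao tree (Li 2026) | fixed tree on the query points, routing invariant for displaced lines | no |
| Theorem 2 | fixed tree on the periods, two-line test | yes |

The Li–Chao tree also has a short proof. However, it must be built either on the known values $D(1),\dots,D(n)$ or on a numerical range. In the second case its depth depends on the range and precision of the data rather than on $n$. Neither version gives a forward $O(n\log n)$ algorithm.

The closest antecedent of our Algorithm is the *kinetic tournament* of Basch et al. (1999), from which we take the idea of matches with expiry times. Storing the earliest expiry time in each subtree is a standard device. In a kinetic tournament the currently cheaper line advances and expired matches are replayed, so the number of replays needs its own analysis. Here the larger slope advances and every expiry removes a line, so the count is immediate. We have not found this variant in the literature. The more general kinetic heaps of Kaplan et al. (2001) and Brodal and Jacob (2002), which also allow arbitrary deletions, imply the same time bound.

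We claim no gain in speed. The tournament spends logarithmic time per period even when the lists are short, as they were in the experiments of Federgruen and Tzur.

## Appendix. The Tie-Breaking Rule

Federgruen and Tzur break cost ties by the lowest index alone. Their cost for horizon $t$ with last setup in period $i$ is $f_i(D(t))+R(t)$. Their list, which we denote by $\Omega^*(j)$, thus consists of the periods that are the lowest-indexed minimizer of $f_i(x)$ over $i\le j$ for some $x\ge D(j)$.

With this definition Theorem 1 can fail. Take $d_1=d_2=K_1=K_2=1$, $c_1=2$, $c_2=1$ and $h_1=h_2=0$. Then $f_1(x)=1+2x$ and $f_2(x)=3+x$, and the lines cross at $D(2)=2$. Hence $\Omega^*(2)=\{1,2\}$ although $g(1)=g(2)$, contrary to (a) and (c). Our rule gives $\Omega(2)=\{2\}$, which is also the list that their elimination rules produce.

The amendment affects only such ties. The two rules select the same period at every $x$ where no two nonparallel lines cross. By Lemma 2, $B_j$ is constant on some interval $[x,x+\varepsilon)$ for every $x$. It follows that $\Omega(j)\subseteq\Omega^*(j)$, and that any additional member of $\Omega^*(j)$ is selected only at a crossing point. Every set $S$ satisfying the original hypothesis $S\supseteq\Omega^*(j)$ therefore satisfies ours. If (3) holds for such a set, then $S=\Omega(j)=\Omega^*(j)$.
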